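# Query Execution over Web Services without an Optimizer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query over several web services is usually run by estimating response times and selectivities and then computing a pipelined plan, or a *routing* that sends different tuples along different plans. We study a fixed rule that estimates nothing and computes no plan. Each service goes through the input in an order drawn in advance, omitting the calls that other services have made unnecessary. We treat local computation as free and measure running time.

Consider a fixed query with constant service speeds and bounded work per input tuple. The rule's expected time on $N$ tuples exceeds that of the best plan by at most $o(N)$, for arbitrary precedence constraints and arbitrarily correlated data. Our main result is that it also comes within $o(N)$ of the optimal routing when the constraints are series-parallel and the selectivities are independent, even if some exceed 1. A six-service query shows that no choice of orders achieves this for all precedence constraints. If calls can be cancelled, there is also an exact guarantee under arbitrarily varying speeds: the rule is never slower than a pipeline that forwards whole input tuples in the same orders, even one that chooses each tuple's plan with hindsight.

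## 1. INTRODUCTION

Many queries spend nearly all their time waiting for remote services. Srivastava, Munagala, Widom and Motwani [14] gave this setting a cost model. The services work concurrently, so a plan is as slow as its most heavily loaded service. They showed that an optimal plan can be found in polynomial time under any precedence constraints, provided that response times are known constants and selectivities are known and independent.

EXAMPLE 1.1. *A marketplace must pass $N$ listings through $n$ remote checks. Each check takes one second and accepts half of the listings, independently of the others. Every plan needs at least $N$ seconds, since some check comes first and sees every listing. Sending each listing through the checks in a random order gives each check less than $2N/n$ seconds of expected work. If the checks differ in speed or selectivity, the best mixture of orders depends on these numbers, and it changes when they do.* □

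Four problems left open in [14] appear in such a query:

1. Response times and selectivities must be measured on services that belong to someone else.
2. Selectivities may be correlated, so that one number per service does not describe them.
3. Response times may change during the query.
4. A single plan may be far slower than a routing that mixes several plans.

We address these problems with one algorithm, called *Sweep*. Each service has its own list of the input tuples and moves along it as fast as it can. At each tuple it makes only the calls that still matter, given the answers of the services that got there first.

A service that runs ahead pays for every tuple, while a service that falls behind can use the others' answers to skip work. The relative positions of the services therefore act as a plan, and this plan adjusts itself. If the lists differ slightly, two services at nearly the same position reach some tuples in one order and some in the other. The distance between them then acts as a mixing proportion. We show that, for series-parallel constraints and independent selectivities, a single random choice of lists makes this mechanism asymptotically optimal for all response times and selectivities.

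We review earlier work in Section 2 and fix the model in Section 3. As in [14], local computation is free. Our contributions are as follows. The asymptotic statements assume a fixed query, constant speeds and bounded work per input tuple.

- With cancellable calls, Sweep is never slower than any pipeline that forwards whole input tuples in the same list orders. This holds for all data, precedence constraints and time-varying speeds, even if the pipeline picks a new plan for every tuple (Section 4).
- With random lists, the expected time of Sweep is at most that of the best single plan plus $o(N)$. This needs no cancellation and allows arbitrary precedence constraints and correlations (Section 5).
- Our main theorem replaces the best plan by the best routing, for series-parallel constraints and independent selectivities. The lists depend only on the constraints and on $N$. If the services are also independent random filters, Sweep is asymptotically optimal among all algorithms (Section 6).
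- The main theorem does not extend to all precedence constraints. On a query with six services, every choice of lists loses a factor of at least $10/9$ on some instance (Section 7).

## 2. RELATED WORK

### 2.1 Optimal Plans and Routings

The model and the plans that we compare against come from [14]. Kodialam [11] computed optimal routings for independent filters without precedence constraints, using a polymatroid. Condon, Deshpande, Hellerstein and Wu [4] gave faster algorithms.

The closest work is that of Deshpande and Hellerstein [6]. They compute optimal routings under tree-structured constraints, treat some versions with selectivities of at least 1, and prove NP-hardness for arbitrary constraints. They also show that filter routing is tractable for a class of constraints exactly when sequential filter ordering is. The latter problem is tractable for series-parallel constraints [12]. All these algorithms take rates and selectivities as input, which Sweep never sees.

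### 2.2 Adaptive Execution

Eddies [1, 16] route tuples using queue lengths and observed selectivities. Hydro [10] applies this approach to expensive machine-learning predicates and evaluates it experimentally. Pruning one operator's work with another's results is known as sideways information passing [9]. Back-pressure policies [5, 15] maximize throughput in general processing networks. Applied directly here, they would keep a queue for each set of completed services and use the selectivities to weigh their decisions.

For a fixed query with constant speeds and bounded work per tuple, one can also approach the optimal routing by sampling and solving a linear program over all plans. What is new in our main theorem is that the optimum is reached with neither estimation nor search.

### 2.3 Techniques

Theorem 4.3 uses the familiar monotonicity argument for event systems [2]. Section 6 borrows the polymatroid of [11], the counting of rejections in [4], Fujishige's decomposition of a polymatroid [7], and induction over a series-parallel order as in [12]. Realizing prescribed averages by shifting random scores is an idea from perturbed optimization [3, 8]. The picture of services forming groups that move together resembles particle systems with rank-dependent drift [13]. We prove everything that we use.

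## 3. PRELIMINARIES

### 3.1 Queries

We consider the select-project-join queries of [14]. A table of $N$ input tuples is joined with services $1,\dots,n$. A *call* to service $i$ supplies values for attributes $\mathcal X_i$ and returns a finite set of tuples. Each attribute has one source, and predicates are applied to answers as they arrive.

Write $j\prec i$ if $i$ depends, directly or indirectly, on an attribute produced by $j$. Let $M_i=\{j:j\prec i\}$. A set $S$ is *closed* if $M_i\subseteq S$ for all $i\in S$. For an input tuple $t$ and a closed set $S$, let $J_t(S)$ be the join of $t$ with the services in $S$.

If $S\supseteq M_i$, let $\mathrm{need}_{t,i}(S)$ be the projection of $J_t(S)$ onto $\mathcal X_i$. These are the calls to $i$ that still matter once $S$ has been evaluated on $t$. Although $J_t(S)$ can grow with $S$, we have

$$S\subseteq S'\quad\Longrightarrow\quad \mathrm{need}_{t,i}(S')\subseteq \mathrm{need}_{t,i}(S).\tag{1}$$

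### 3.2 Execution Model

Each call has a nonnegative *size*, which may depend on the service, the input tuple and the values supplied. Each service handles one call at a time and has a nonnegative *speed*, which may vary with time. A call completes when the integral of the speed since it was issued reaches its size. Sizes and speeds do not depend on the algorithm. Constant positive speeds can be rescaled to 1.

Local computation is free, and answers are not shared between input tuples. Let $\mathrm{work}_{t,i}(S)$ be the total size of the calls in $\mathrm{need}_{t,i}(S)$. Let $\Gamma>0$ be an upper bound on $\mathrm{work}_{t,i}(M_i)$ for all $t$ and $i$.

The answers and sizes attached to an input tuple may be random, independently across tuples. An arbitrary fixed database is a special case.

### 3.3 Plans, Routings and Their Cost

A *plan* $H$ is a partial order that contains $\prec$. Let $P_i(H)$ be the set of predecessors of $i$ in $H$. On input tuple $t$, the plan calls $i$ once for each tuple of $J_t(P_i(H))$. A *routing* $\mu$ is a probability distribution over plans.

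For a closed set $P\supseteq M_i$ with $i\notin P$, the *load* $\ell_i(P)$ is the expected total size of the calls made to $i$ when its predecessor set is $P$, divided by $N$. At unit speeds, define

$$\mathrm{cost}(H)=\max_i \ell_i(P_i(H)),\qquad \mathrm{cost}(\mu)=\max_i\ \mathbb E_{H\sim\mu}\,\ell_i(P_i(H)).$$

Let $\mathrm{OPT}=\min_\mu \mathrm{cost}(\mu)$. However a plan or routing is executed, its expected running time is at least $N$ times its cost.

DEFINITION 3.1 (INDEPENDENT SELECTIVITIES). *An instance has independent selectivities if there are numbers $c_i,s_i\ge 0$ such that all loads have the form*

$$\ell_i(P)=c_iR(P),\qquad\text{where } R(P)=\prod_{j\in P}s_j .\qquad\square$$

This is the model of [14]. The selectivities $s_i$ may exceed 1.

## 4. EXECUTION WITHOUT A PLAN

### 4.1 Algorithm Sweep

Sweep is given a list $L_i$ of all input tuples for each service $i$. For each tuple $t$ it keeps the set $D_t$ of services that have finished $t$, which is initially empty. It runs one thread per service.

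```
Algorithm Sweep, thread i:
1. for each input tuple t, in the order of L_i
2.     wait until M_i is contained in D_t
3.     while need_{t,i}(D_t) contains an unanswered call
4.         make such a call and store its answer
5.     add i to D_t
6.     if D_t contains all services, output the results for t
```

The test in line 3 always uses the current $D_t$. In the *cancelling* version, a call is abandoned as soon as it leaves $\mathrm{need}_{t,i}(D_t)$. Our results hold for both versions unless stated otherwise. There is no deadlock, because a $\prec$-minimal unfinished thread never waits.

LEMMA 4.1. *The set $D_t$ is always closed, and $J_t(D_t)$ is the join of $t$ with the stored answers of the services in $D_t$. Hence line 3 can be evaluated locally, and the output is correct.*

PROOF. Line 2 keeps $D_t$ closed. The join of the stored answers is contained in $J_t(D_t)$. Conversely, take a tuple of $J_t(D_t)$ and a service $j\in D_t$. By (1), the tuple's values on $\mathcal X_j$ were needed when $j$ finished $t$. That call was therefore answered. □

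### 4.2 Comparison with Pipelines

LEMMA 4.2. *Suppose that at some moment thread $i$ has finished all tuples before a stretch $t_1,\dots,t_m$ of $L_i$, and that $D_{t_k}\supseteq P_k\supseteq M_i$ for closed sets $P_k$. Then the thread finishes the stretch without waiting, using at most $\sum_k \mathrm{work}_{t_k,i}(P_k)$ further units of work. Without cancellation, the remainder of the call then in progress must be added.*

PROOF. The condition in line 2 holds throughout the stretch. By (1), every call issued for $t_k$ from this moment on lies in $\mathrm{need}_{t_k,i}(P_k)$. With cancellation, the same is true of the call in progress. No call is issued twice, since a cancelled call never becomes needed again. □

Call a pair $(t,i)$ a *job*. An *in-order execution* assigns an arbitrary plan $H_t$ to each input tuple. Service $i$ performs its jobs one at a time, in the order of $L_i$. It may start $(t,i)$ once all services in $P_i(H_t)$ have finished $t$, and it then makes at least the calls in $\mathrm{need}_{t,i}(P_i(H_t))$. With equal lists and equal plans, this is an ordinary pipeline whose unit of transfer is one input tuple together with its results.

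THEOREM 4.3. *Let the query and the data be arbitrary.*

*(a) For any lists and any time-varying speeds, cancelling Sweep finishes every job no later than any in-order execution with the same lists.*

*(b) Suppose that the lists are equal, the speeds are 1, and all calls have size at most $\Delta$. Without cancellation, Sweep finishes every job at most $(n-1)\Delta$ later than any in-order execution of a single plan.*

PROOF. (a) Use induction on the order in which the execution finishes its jobs. When it starts $(t,i)$, Sweep has finished the earlier jobs of $i$ and all jobs $(t,j)$ with $j\in P_i(H_t)$. From then on Sweep needs at most $\mathrm{work}_{t,i}(P_i(H_t))$ units of work by Lemma 4.2, and the execution needs at least that many.

(b) Write $P_i$ for the plan's predecessor sets. We show by the same induction that Sweep is late on $(t,i)$ by at most $|P_i|\Delta$. If $P_i\subseteq D_t$ when thread $i$ reaches $t$, apply Lemma 4.2 at that moment. No call is in progress, so the delay does not grow.

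Otherwise apply the lemma when the last $j\in P_i$ finishes $t$. That event is late by at most $|P_j|\Delta\le(|P_i|-1)\Delta$, and the call in progress adds at most $\Delta$. □

## 5. CHOOSING THE LISTS

Equal lists cannot achieve the gain in Example 1.1, since all checks would work on the same listing at once. We now choose the lists at random and compare Sweep directly with the costs of Section 3.3.

### 5.1 Flat and Nested Lists

Each tuple $t$ independently receives a uniform number $U_t\in[0,1]$ and an independent copy $\xi(t)$ of a random *noise* vector $\xi=(\xi_1,\dots,\xi_n)$. List $L_i$ is sorted by $U_t+\xi_i(t)$. The noise has a depth $d$, and we put

$$\delta=N^{-1/(d+3)},\qquad h=\delta^{d+1}.$$

*Flat lists* have $d=0$ and $\xi=0$. They are defined for every query.

*Nested lists* are defined when $\prec$ is *series-parallel*, that is, built from single services by two operations. Series composition puts all of one order before all of another. Parallel composition takes a disjoint union of two or more orders. Forests, directed either way, are series-parallel.

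Fix a tree of these operations, and let $d$ be the largest number of parallel nodes on a path from the root. Give each child $a$ of a parallel node an independent uniform variable $Z_a\in[0,1]$. If $a_1,a_2,\dots$ are the children of parallel nodes on the path from the root to service $i$, set

$$\xi_i=\delta Z_{a_1}+\delta^2Z_{a_2}+\cdots.$$

Thus the lists of services that separate deeper in the tree agree more closely.

For the rest of this section and in Section 6, speeds are 1 unless stated otherwise. Some call is always in progress, so Sweep takes time at most $n\Gamma N$. If $3n\delta>1$, this is at most $3n^2\Gamma N\delta$, and the error terms in our theorems cover it. We therefore assume $3n\delta\le1$.

### 5.2 From Offsets to Running Time

Adding a constant $x_i$ to all sort keys of $L_i$ does not change that list. The analysis may therefore choose such *offsets* with full knowledge of the instance.

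LEMMA 5.1. *Let $x_1,\dots,x_n$ be constants and let $\tau_i=x_i+\xi_i$. Let $P_i\supseteq M_i$ be closed sets that depend only on the noise variables. Suppose that always $0\le\tau_i\le 3n\delta$, and $\tau_j\le\tau_i-h$ for all $j\in P_i$. Put*

$$\lambda=\max_i\ \mathbb E\min\{\ell_i(P_i),\Gamma\}.$$

*Then the expected running time of Sweep is at most $N\lambda+O(n\Gamma N\delta)$.*

PROOF. Write $\tau_i(t)$ and $P_i(t)$ for the copies belonging to tuple $t$. Assign job $(t,i)$ to *round* $\lfloor (U_t+\tau_i(t))/h\rfloor$. Rounds are nondecreasing along each list. If $j\in P_i(t)$, then $(t,j)$ lies in an earlier round than $(t,i)$.

Let $Y_{r,i}$ be the sum of $\mathrm{work}_{t,i}(P_i(t))$ over the jobs of service $i$ in round $r$. By Lemma 4.2, once all earlier rounds are finished, round $r$ is finished within time $\Gamma+\max_iY_{r,i}$.

Given the noise and the data, a job falls in round $r$ with probability at most $h$. Hence $\mathbb EY_{r,i}\le hN\lambda$. Different tuples contribute independently, so $\operatorname{Var}Y_{r,i}\le hN\Gamma^2$. Bound the largest of the $n$ deviations from the mean by their Euclidean norm. Round $r$ then takes time at most

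$$hN\lambda+X_r,\qquad\text{where } X_r\ge0\ \text{ and }\ \mathbb EX_r\le\Gamma+\Gamma\sqrt{nhN}.\tag{2}$$

There are at most $(1+4n\delta)/h$ rounds, and $1/h=N\delta^2$. The expected total is thus at most

$$(1+4n\delta)\bigl(N\lambda+\Gamma N\delta^2+\sqrt n\,\Gamma N\delta\bigr).$$

Since $\lambda\le\Gamma$ and $3n\delta\le1$, the lemma follows. □

THEOREM 5.2. *For arbitrary precedence constraints and arbitrarily correlated data, at unit speeds, Sweep with flat lists has expected running time at most*

$$N\min_H\mathrm{cost}(H)+O\bigl(n^2\Gamma N^{2/3}\bigr).$$

*For series-parallel constraints and nested lists, the same holds with $N^{1-1/(d+3)}$ in place of $N^{2/3}$.*

PROOF. Number the services consistently with an optimal plan $H$. Take $x_i=3(i-1)\delta$ and $P_i=P_i(H)$. Since $0\le\xi_i\le2\delta$ and $h\le\delta$, Lemma 5.1 applies with $\lambda\le\mathrm{cost}(H)$. □

## 6. OPTIMAL ROUTINGS

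In this section $\prec$ is series-parallel, the lists are nested and the selectivities are independent. Until Theorem 6.7 we assume $c_i,s_i>0$, and we write $b_i=1/c_i$.

A routing can mix exponentially many plans, whereas Lemma 5.1 offers only $n$ offsets. We show that these suffice. Working up the tree, we partition the services and give each part a *flow*, which is the number of tuples it can accept per unit time. For each part we construct prices showing that no greater flow is possible, and offsets that realize this flow.

### 6.1 Blocks, Tails and Layouts

Any set $B$ of services inherits the order $\prec$. An *ordering* of $B$ is a linear order consistent with it. Define

$$m_B(D)=\min\{R(S): S\subseteq B\cap D,\ S\text{ closed in }B\}.$$

The empty set is allowed, so $m_B(D)\le1$. Given an ordering in which $D$ is the set of services before $i$, define $\rho_B(i)$ by the same minimum with the extra condition $S\supseteq M_i\cap B$.

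Suppose that $B$ is partitioned into $A_1,\dots,A_p$, and that $i\in A_k$. A closed subset of $B$ meets each part in a closed subset of that part. Therefore

$$m_B(D)\ge\prod_l m_{A_l}(D),\qquad \rho_B(i)\ge\rho_{A_k}(i)\prod_{l\ne k}m_{A_l}(D),\tag{3}$$

where in the second inequality $D$ is the set of services before $i$.

DEFINITION 6.1 (BLOCKS AND TAILS). *A set $B$ is a* block *with flow $\varphi(B)>0$ if $m_B(B)=R(B)<1$ and there are prices $y_i\ge0$ such that*

$$\sum_{i\in B}y_ib_i=\varphi(B)(1-R(B)),\qquad \sum_{i\in D}y_i\rho_B(i)\ge1-m_B(D)\tag{4}$$

*for every prefix $D$ of every ordering of $B$.*

*A set $T$ is a* tail *with flow $\varphi(T)>0$ if $m_T(T)=1$ and there are prices $y_i\ge0$ such that $\sum_{i\in T} y_ib_i=\varphi(T)$ and $\sum_{i\in T}y_i\rho_T(i)\ge1$ for every ordering. The empty set counts as a tail with flow $\infty$.* □

We call the sum over $D$ in (4) the *payment* of the prefix. Informally, a block reduces the data that later services see, and no closed part of a tail does.

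Identify a tree node $Q$ with its set of services. Let $\eta_Q=\delta^{k+1}$, where $k$ is the number of parallel nodes strictly above $Q$. Then $\eta_Q\ge h$. Let $\xi_i^Q$ be the part of $\xi_i$ that comes from variables $Z_a$ with $a$ strictly below $Q$.

DEFINITION 6.2 (LAYOUTS). *A* layout *at $Q$ of a nonempty set $B\subseteq Q$, with flow $\varphi$, consists of offsets $x_i$, a random plan $H$ of $B$, and a failure event. The last two depend only on the variables strictly below $Q$. With $\tau_i=x_i+\xi_i^Q$, we require for $i,j\in B$:*

1. *Always $0\le\tau_i\le(3|B|-1)\eta_Q$.*
2. *Always $\tau_j\le\tau_i-h$ if $j\prec i$. Outside the failure event, this holds for all $j\in P_i(H)$.*
3. *The failure event has probability at most $6n\delta\binom{|B|}{2}$.*
4. *$\varphi\cdot\mathbb E\,R(P_i(H))\le b_i$.* □

Layouts can be *concatenated*. Let disjoint sets $B,B'$ have layouts at $Q$ with flows $\varphi,\varphi'$, and suppose that no service of $B'$ precedes one of $B$. Add $3|B|\eta_Q$ to the offsets of $B'$, unite the failure events, and put all of $B$ before all of $B'$ in the plan. This gives a layout with flow $\min\{\varphi,\varphi'/R(B)\}$. If there are no constraints between the two sets, we may instead keep their plans side by side, with the same offsets and flow $\min\{\varphi,\varphi'\}$. Empty sets are skipped.

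A layout at a child of $Q$ is also a layout at $Q$. At a series node nothing changes. At a parallel node all its $\tau_i$ increase by the same amount $\eta_QZ_a$, and they remain at most $(1+3n\delta)\eta_Q\le2\eta_Q$.

A *normal form* of $Q$ is a partition $(B_1,\dots,B_m,T)$ into $m\ge0$ blocks and a tail, with three properties:

- Each nonempty part has a layout at $Q$ with its flow.
- No service precedes a service in an earlier part.
- Consecutive blocks satisfy

$$\varphi(B_{k+1})<\varphi(B_k)R(B_k).\tag{5}$$

A leaf $i$ has a normal form with flow $b_i$ and offset 0. It is a block with price $1-s_i$ if $s_i<1$, and a tail with price 1 otherwise. We next show that both compositions preserve the existence of a normal form.

### 6.2 Parallel Composition

Let $Q$ be a parallel node whose children have normal forms. Call their blocks *atoms*, and let $a(A)$ be the child containing atom $A$. For a set $S$ of atoms, identified with its union, put

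$$g(S)=1-R(S),\qquad \kappa(S)=\sum_{A\in S}\varphi(A)(1-R(A)).$$

LEMMA 6.3. *Let $C$ be a set of $p\ge1$ atoms with $\kappa(S)\le\varphi\,g(S)$ for all $S\subseteq C$, and with equality for $S=C$. Then there are numbers $\theta_A\in[0,p-1]$, strictly increasing along the atoms of each child, such that the scores $\sigma_A=\theta_A+Z_{a(A)}$ satisfy*

$$\varphi\cdot\mathbb E\,R(\{A'\in C:\sigma_{A'}<\sigma_A\})=\varphi(A)\qquad\text{for all }A\in C.\tag{6}$$

PROOF. Mark each atom $A$ independently with probability $1-R(A)$. Let $\Phi(\theta)$ be the expected smallest score of a marked atom, counting 0 if none is marked. Define the continuous function

$$\Psi(\theta)=\varphi\,\Phi(\theta)-\sum_A\kappa(\{A\})\,\theta_A.$$

Adding a constant to all coordinates leaves $\Psi$ unchanged, because $\kappa(C)=\varphi g(C)$.

Suppose that the sorted coordinates have a gap larger than 1, and let $S$ be the set of atoms below the gap. Raise their coordinates by $\epsilon$, keeping the gap at least 1. Their scores remain the lowest, so $\Psi$ changes by $\epsilon(\varphi g(S)-\kappa(S))\ge0$. We can thus reduce all gaps to at most 1. It follows that $\Psi$ attains its global maximum at some $\theta\in[0,p-1]^p$.

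At this point the right derivative in $\theta_A$ is at most 0, and the left derivative is at least 0. We may differentiate under the expectation, since a minimum is Lipschitz. After division by $1-R(A)$, we obtain

$$\varphi\,\mathbb E\,R(\{A'\ne A:\sigma_{A'}\le\sigma_A\})\ \le\ \varphi(A)\ \le\ \varphi\,\mathbb E\,R(\{A':\sigma_{A'}<\sigma_A\}).\tag{7}$$

Atoms of different children tie with probability 0. Suppose that two or more atoms of one child have the same coordinate, and let $E$ consist of all atoms of that child with this coordinate. Let $A$ be the first and $A'$ the last of them in the child's normal form. The left inequality in (7) for $A'$ and the right inequality for $A$ give

$$\varphi(A')\ge\varphi(A)R(E\setminus\{A'\}).$$

Iterating (5) gives the strict reverse inequality, since every block has $R<1$. So there are almost surely no ties, and (7) becomes (6).

Finally, let $A$ come before $A'$ in one child. If $\theta_{A'}<\theta_A$, then (6) gives $\varphi(A')\ge\varphi(A)$, contrary to (5). □

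LEMMA 6.4. *If the children of a parallel node have normal forms, then so does the node.*

PROOF. *The partition.* If there are atoms, choose a nonempty set $C$ of them that maximizes $\kappa(C)/g(C)$, taking an inclusion-maximal such set. Let $\varphi(C)$ be this ratio. Remove $C$ and repeat until no atoms remain. The chosen sets will be the blocks.

For disjoint sets we have $g(C\cup S)=g(C)+R(C)g(S)$. By maximality, every nonempty set $S$ of remaining atoms therefore satisfies

$$\kappa(S)<\varphi(C)R(C)g(S).$$

This proves (5). It also shows that $\varphi(A)<\varphi(C)R(C)$ for each remaining atom $A$. For $A\in C$, comparison with $C\setminus\{A\}$ gives

$$\varphi(A)\ge\varphi(C)R(C\setminus\{A\})>\varphi(C)R(C).$$

Thus $C$ consists of the atoms with the largest flows. Flows decrease along each child, so the partition respects $\prec$.

The new tail is the union of the children's tails, with the least of their flows. Keep the prices of a tail with that flow and set the others to 0. The tail conditions follow from (3). Concatenating the layouts side by side gives its layout.

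*Prices for a block $C$.* By (3), $m_C(C)=R(C)$. Keep the prices of all atoms in $C$. The equation in (4) then says that $\kappa(C)=\varphi(C)g(C)$, which holds.

For the inequality, follow a prefix $D$ of an ordering of $C$ one service at a time. Let $D_k$ be its first $k$ services, and put $m_A(k)=m_A(D_k)$. Define

$$e_A(k)=\sum_{i\in D_k\cap A}y_i\rho_A(i)-(1-m_A(k)),\qquad w_A(k)=\prod_{A'\ne A}m_{A'}(k).$$

We have $e_A(0)=0$ and $e_A(k)\ge0$, and $w_A$ is nonnegative and nonincreasing. If the $k$th service lies in $A$, then by (3) it pays at least

$$w_A(k)\bigl(e_A(k)-e_A(k-1)\bigr)+w_A(k)\bigl(m_A(k-1)-m_A(k)\bigr).$$

The quantity $e_A$ changes only at steps in $A$. Summation by parts therefore shows that, for each $A$, the first terms have a nonnegative sum. The second terms, taken over all steps, telescope to $1-\prod_A m_A(D)\ge1-m_C(D)$. This proves (4).

*A layout for $C$.* Take $\theta$ from Lemma 6.3. The plan puts the atoms in series by increasing score, each with its own random plan. The scores are independent of these inner plans, so (6) gives condition 4 of Definition 6.2.

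Write $\eta=\eta_Q$, so that each child $a$ has $\eta_a=\delta\eta\ge h$. Let $k_A$ count the services in earlier atoms of $C$ from the same child as $A$. Add $\eta\theta_A+3k_A\delta\eta$ to the offsets in $A$. For $i\in A$ we then have

$$3k_A\delta\eta\ \le\ \tau_i-\eta\sigma_A\ \le\ (3k_A+3|A|-1)\delta\eta\ \le\ (3n-1)\delta\eta.$$

If $C$ has $p$ atoms, then $0\le\tau_i\le(p+1)\eta\le(3|C|-1)\eta$, which is condition 1.

Atoms of the same child are always separated by at least $\delta\eta$, in the correct order. Atoms of different children are separated by at least $\delta\eta$, in score order, unless their scores differ by less than $3n\delta$. For each pair this has probability at most $6n\delta$. Adding these events to the atoms' failure events gives conditions 2 and 3. □

### 6.3 Series Composition

LEMMA 6.5. *If $Q'$ and $Q''$ have normal forms, then so does their series composition, with $Q'$ first.*

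PROOF. Let the forms be $(B_1,\dots,B_p,T')$ and $(E_1,\dots,E_q,T'')$. We first put $T'\cup Q''$ in normal form and then attach $B_1,\dots,B_p$. All layouts are obtained by concatenation, and prices that we do not mention are 0.

*Step 1.* Put

$$G_l=T'\cup E_1\cup\dots\cup E_l,\qquad r_l=R(G_l),\qquad f_0=\varphi(T'),\qquad f_l=\varphi(E_l)/r_{l-1}\quad(l\ge1).$$

The numbers $r_l$ decrease from $r_0\ge1$, and $f_1>f_2>\cdots$ by (5). Thus $G_l$ has a layout with flow $\min\{f_0,f_l\}$.

Every closed subset of $T'\cup Q''$ either lies in $T'$ or contains $T'$. Splitting such a set into parts as in (3) gives

$$m_{G_l}(G_l)=\min\{1,r_l\},\qquad \rho_{G_l}(i)\ge r_{l-1}\rho_{E_l}(i)\quad(i\in E_l).\tag{8}$$

There are three cases. In the last two, $k$ is the least index with $r_k<1$.

(a) *$r_q\ge1$.* Let $T=T'\cup Q''$. Every closed subset of $T$ has $R\ge1$, and $T$ has a layout with flow $\min\{f_0,f_q,\varphi(T'')/r_q\}$. Splitting as before, $\rho_T(i)$ is at least $\rho_{T'}(i)$ on $T'$, at least $r_{q-1}\rho_{E_q}(i)$ on $E_q$, and at least $r_q\rho_{T''}(i)$ on $T''$.

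Take the prices of whichever of $T'$, $E_q$, $T''$ attains the minimum flow, omitting $E_q$ if $q=0$. Divide them by $1$, $r_{q-1}(1-R(E_q))$ or $r_q$, respectively. This makes $T$ a tail.

(b) *$r_q<1$ and $f_k\ge f_0$.* Let $l\ge k$ be the last index with $f_l\ge f_0$. Make $G_l$ a block with flow $f_0$, using the prices of $T'$ multiplied by $1-r_l$. A prefix $D$ inside $T'$ has $m_{G_l}(D)=1$. Any other prefix contains $T'$ and pays at least $1-r_l$. So (4) holds.

(c) *$r_q<1$ and $f_k<f_0$.* Set $l=k$ and make $G_k$ a block with flow $f_k$. Use the prices of $E_k$ multiplied by

$$\frac{1-r_k}{r_{k-1}(1-R(E_k))}.$$

The equation in (4) holds. For a prefix $D$, put $v=m_{E_k}(D)\in[R(E_k),1]$. Then $m_{G_k}(D)\ge\min\{1,r_{k-1}v\}$. By (8), the payment is at least

$$\frac{(1-r_k)(1-v)}{1-R(E_k)}.$$

This is nonnegative. It is also at least $1-r_{k-1}v$: both expressions are affine in $v$, they agree at $v=R(E_k)$, and at $v=1$ we use $r_{k-1}\ge1$. So (4) holds.

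In cases (b) and (c), the form is $(G_l,E_{l+1},\dots,E_q,T'')$. It satisfies (5), since if $l<q$ then $\varphi(E_{l+1})=f_{l+1}r_l<\varphi(G_l)r_l$.

*Step 2.* If $p=0$ we are done. Otherwise start with $K=B_p$. While the next block $F$ from Step 1 has $\varphi(F)\ge\varphi(B_p)R(K)$, absorb it into $K$. Give the final set $K$ the flow $\varphi(B_p)$.

The absorption rule ensures that concatenation gives a layout with this flow. The stopping rule gives (5) after $K$, and (5) before $K$ is unchanged. By (3), $m_K(K)=R(K)$.

Multiply the prices of $B_p$ by $(1-R(K))/(1-R(B_p))\ge1$. This gives the equation in (4). In an ordering of $K$, only services of $B_p\cup T'$ can come before a service $i\in B_p$. Since $m_{T'}$ is identically 1, (3) gives $\rho_K(i)\ge\rho_{B_p}(i)$.

A prefix $D$ that avoids $Q''$ likewise has $m_K(D)\ge m_{B_p}(D)$, so it pays enough. A prefix that meets $Q''$ contains $B_p$ and pays at least $1-R(K)$. Hence $K$ is a block. □

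### 6.4 The Main Theorem

LEMMA 6.6. *The set of all services has a layout at the root with flow $1/\mathrm{OPT}$.*

PROOF. By Lemmas 6.4 and 6.5, the root has a normal form $(B_1,\dots,B_m,T)$. Put $r_k=R(B_1\cup\dots\cup B_k)$, with $r_0=1$. By (5), concatenating all parts gives a layout with flow

$$\varphi^*=\min\{\varphi(B_m)/r_{m-1},\ \varphi(T)/r_m\},$$

where the first term is omitted if $m=0$. Its random plan is a routing, so $\mathrm{OPT}\le1/\varphi^*$.

Conversely, take any plan $H$ and an ordering that extends it. By (3),

$$R(P_i(H))\ge r_{m-1}\rho_{B_m}(i)\quad(i\in B_m),\qquad R(P_i(H))\ge r_m\rho_T(i)\quad(i\in T).$$

An optimal routing has $\mathbb E\,R(P_i(H))\le\mathrm{OPT}\cdot b_i$ for all $i$. Summing with the prices of $B_m$ gives

$$\mathrm{OPT}\cdot\varphi(B_m)(1-R(B_m))\ge r_{m-1}(1-R(B_m)).$$

If $T$ is nonempty, its prices similarly give $\mathrm{OPT}\cdot\varphi(T)\ge r_m$. Thus $\mathrm{OPT}\ge1/\varphi^*$. □

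THEOREM 6.7. *Let the precedence constraints be series-parallel with parallel depth $d$, and let the speeds be 1. On every instance with independent selectivities, Sweep with nested lists has expected running time at most*

$$N\cdot\mathrm{OPT}+O\bigl(n^3\,\Gamma\,N^{1-1/(d+3)}\bigr).$$

*The implied constant is absolute.*

PROOF. First let all $c_i,s_i$ be positive, and take the layout of Lemma 6.6. At the root, $\eta_Q=\delta$ and $\xi^Q=\xi$. Set $P_i=P_i(H)$ outside the failure event and $P_i=M_i$ on it. The hypotheses of Lemma 5.1 hold. The failure probability is at most $3n^3\delta$, so $\lambda\le\mathrm{OPT}+3n^3\delta\Gamma$. The bound follows.

If some $c_i$ or $s_i$ are 0, build the layout after replacing them by positive numbers so small that the optimal cost rises by at most $\delta\Gamma$. The true loads are at most the modified ones, so the same argument applies. □

The offsets and prices occur only in the proof. Sweep computes neither.

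For filters, no other algorithm does asymptotically better. Call the services *independent random filters* if each job consists of one call, of size $c_i>0$, which returns one tuple with probability $s_i\in(0,1)$ and none otherwise. All outcomes are independent, and attribute values reveal nothing about the outcomes of calls not yet completed.

COROLLARY 6.8. *For independent random filters at unit speeds, every correct algorithm has expected running time at least $N\cdot\mathrm{OPT}$, even if it is adaptive and knows all $c_i$ and $s_i$. Hence, for a fixed series-parallel query with fixed $c_i$ and $s_i$, Sweep with nested lists is optimal up to a factor $1+o(1)$.*

PROOF. Fix a tuple $t$, the algorithm's random choices, and the outcomes for all other tuples. In the run where $t$ passes every filter, all $n$ calls on $t$ must complete. Their order of completion, with ties broken arbitrarily, is a plan $H$.

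Whenever $t$ passes all filters in $P_i(H)$, the actual run agrees with that run until the call to $i$ completes. Service $i$ therefore spends expected time at least $c_iR(P_i(H))$ on $t$. Averaging over $t$ and over everything that we fixed gives a routing $\mu$ for which some service has expected busy time at least $N\cdot\mathrm{cost}(\mu)$. □

Sweep also recovers after a change of speeds. Let $p(u)$ be the smallest $U_t$ among tuples unfinished at time $u$, or 1 if there are none. This measures its progress through the input.

COROLLARY 6.9. *Let the speeds be arbitrary before time $u$, and constant and positive on $[u,u']$. Suppose that the other hypotheses of Theorem 6.7 hold, with $\mathrm{OPT}$ and $\Gamma$ measured at these constant speeds. If Sweep ends at time $u_{\mathrm{end}}$, then*

$$\min\{u',u_{\mathrm{end}}\}-u\ \le\ \bigl(p(u')-p(u)\bigr)N\cdot\mathrm{OPT}+X,$$

*where $X\ge0$ and $\mathbb EX=O(n^3\Gamma N^{1-1/(d+3)})$.*

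PROOF. Use the rounds of Lemma 5.1 with the offsets chosen for the new speeds. At time $u$, all rounds before $\lfloor p(u)/h\rfloor$ are finished. Once all rounds through $\lfloor(p(u')+3n\delta)/h\rfloor$ are finished, so is every tuple with $U_t\le p(u')$. This cannot happen before $\min\{u',u_{\mathrm{end}}\}$.

At most $(p(u')-p(u)+3n\delta)/h+2$ rounds are involved. Sum (2) over them, bound their terms $X_r$ by the sum over all rounds, and use $\lambda\le\Gamma$ and $\lambda\le\mathrm{OPT}+O(n^3\delta\Gamma)$. □

## 7. GENERAL PRECEDENCE CONSTRAINTS

A series-parallel tree tells us in advance which services may need to work on the same tuples. In a general query, this can depend on the data.

Take services $1,2,3$ with no prerequisites, and for each pair $\{x,y\}$ a service $xy$ that depends on both. Calls to $1,2,3$ take unit time, and other calls take no time.

For $\{x,y,z\}=\{1,2,3\}$, instance $I_z$ is as follows. Services $z$ and $xy$ return nothing, and the other four return one tuple per call. These selectivities are independent. Sending half of the input to $z$ first, and half to $x,y,xy$ first, gives $\mathrm{OPT}\le1/2$.

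Fix any lists, and write $N/2+e_z$ for the running time of Sweep on $I_z$. All calls complete at integer times. In $I_z$, call $z$ a *rival* of $x$ and of $y$. A service can skip a tuple only after its rival has completed a call on it. Indeed, $x$ can learn of a rejection only from $z$, and $z$ can learn of one only from $xy$, which waits for both $x$ and $y$.

Of two rivals, the one that first completes a call on a tuple *wins* it, with ties going to the lower number. Let $V_z(i,j)$ be the set of tuples that $i$ wins against its rival $j$ in $I_z$. Its complement is $V_z(j,i)$. Each of the two sets has size at most $N/2+e_z$, and hence at least $N/2-e_z$. Service $z$ calls every tuple in $V_z(z,x)\cup V_z(z,y)$, so this union has size at most $N/2+e_z$. Therefore

$$|V_z(z,x)\,\triangle\,V_z(z,y)|\le4e_z.\tag{9}$$

Any two services $x,y\in\{1,2,3\}$ are rivals in both $I_x$ and $I_y$. If both runs are fast, the two services must divide the input in nearly the same way in each.

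LEMMA 7.1. $|V_x(x,y)\,\triangle\,V_y(x,y)|\le e_x+e_y$.

PROOF. Draw each run as a monotone path from $(0,0)$ to $(N,N)$, whose coordinates count the tuples passed in $L_x$ and $L_y$. For each time unit, first draw the completed calls and then the skips that follow. Two simultaneous calls form a diagonal step. If they concern the same tuple, use two axis-parallel steps instead, with the winner's step first.

Represent each tuple by the unit square at its positions in the two lists. The path avoids the interiors of these squares. It passes below a square exactly when $x$ wins that tuple.

Along the path, let $\beta$ be the horizontal distance covered in columns won by $x$, minus the vertical distance covered in rows won by $y$. Then $\beta$ is constant during skips and during time units in which both services win a tuple. In any other time unit it varies by at most 1. A run of length $N/2+e$ contains $N$ wins, so it has at most $2e$ such other units. The total variation of $\beta$ is thus at most $2e$.

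The tuples whose winner differs between the two runs are the squares enclosed between the paths. Consider one region between consecutive meetings of the paths, containing $k$ such squares. On the lower path, $x$ wins $k$ more columns and $y$ wins $k$ fewer rows. The two increments of $\beta$ across the region therefore differ by $2k$. Summing over the regions gives $2\sum k\le2e_x+2e_y$. □

THEOREM 7.2. *For every deterministic or random choice of lists that does not depend on the instance, Sweep has expected running time at least $5N/9$ on one of $I_1,I_2,I_3$. This is at least $\frac{10}{9}N\cdot\mathrm{OPT}$.*

PROOF. Consider the sequence

$$V_1(1,2),\ V_1(1,3),\ V_3(1,3),\ V_3(2,3),\ V_2(2,3),\ V_2(2,1),\ V_1(2,1).$$

The symmetric differences of consecutive sets are bounded alternately by (9), taking complements where needed, and by Lemma 7.1. The first and last sets are complementary. Hence $N\le6(e_1+e_2+e_3)$. The average of the three running times is therefore at least $N/2+N/18=5N/9$. For random lists, take expectations. □

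## 8. CONCLUSIONS

With free local computation, constant speeds and bounded work per tuple, Sweep asymptotically matches the best plan for any fixed query without measuring anything. For series-parallel constraints and independent selectivities, it also matches the best routing. These results are analytical, and we have not evaluated an implementation. Several questions remain:

- Sweep makes calls that a plan would avoid, and fast services may build up large buffers. The tradeoff between time, memory and monetary cost is open.
- For filters, line 3 reads one flag. In general it evaluates a join over the answers for one input tuple, which can take more local work than the best plan does.
- The error term in Theorem 6.7 grows with the depth $d$. We do not know whether this is necessary.
- Theorems 6.7 and 7.2 do not determine exactly which precedence constraints admit lists that are optimal for all independent selectivities.
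- Sharing cached answers between input tuples would strengthen both Sweep and its competitors, and would need a different analysis.

## 9. REFERENCES

[1] R. Avnur and J. Hellerstein. Eddies: Continuously adaptive query processing. In *Proc. SIGMOD*, 2000.

[2] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.

[3] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *Proc. NeurIPS*, 2020.

[4] A. Condon, A. Deshpande, L. Hellerstein, and N. Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. *ACM Trans. on Algorithms*, 5(2), 2009.

[5] J. G. Dai and W. Lin. Maximum pressure policies in stochastic processing networks. *Operations Research*, 53(2), 2005.

[6] A. Deshpande and L. Hellerstein. Parallel pipelined filter ordering with precedence constraints. *ACM Trans. on Algorithms*, 8(4), 2012.

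[7] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[8] J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 70(6), 2002.

[9] Z. Ives and N. Taylor. Sideways information passing for push-style query processing. In *Proc. ICDE*, 2008.

[10] G. T. Kakkar, J. Cao, A. Sengupta, J. Arulraj, and H. Kim. Hydro: Adaptive query processing of ML queries. arXiv:2403.14902, 2024.

[11] M. Kodialam. The throughput of sequential testing. In *Proc. IPCO*, 2001.

[12] C. Monma and J. Sidney. Sequencing with series-parallel precedence constraints. *Mathematics of Operations Research*, 4(3), 1979.

[13] S. Pal and J. Pitman. One-dimensional Brownian particle systems with rank-dependent drifts. *Annals of Applied Probability*, 18(6), 2008.

[14] U. Srivastava, K. Munagala, J. Widom, and R. Motwani. Query optimization over web services. In *Proc. VLDB*, 2006.

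[15] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. on Automatic Control*, 37(12), 1992.

[16] F. Tian and D. DeWitt. Tuple routing strategies for distributed Eddies. In *Proc. VLDB*, 2003.
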